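# A polynomial level bundle method with almost linear storage for piecewise linear convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized level method that minimizes a piecewise linear convex function of $N$ variables, known only through a subgradient oracle, in polynomial time and almost linear storage. If the pieces have $B$-bit integer coefficients, then for any fixed $\delta>0$ accuracy $2^{-B}$ is reached with $O(NB^2(N+B)^\delta)$ bits of work space, regardless of the number of pieces. The polynomial oracle methods known to us keep order $N^2$ numbers, while methods that keep $O(N)$ numbers, such as bundle methods with aggregation, have efficiency estimates exponential in $B$. Our method recomputes its bundle from points that are sums of a few stored vectors. It extends to constrained problems and to submodular function minimization.

## 1 Introduction

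This paper concerns the storage needed to solve

$$f^*=\min\{f(x):x\in S\},\qquad S=[-1,1]^N,\qquad f=\max_{j\in J}f^j. \tag{1.1}$$

Each piece $f^j(x)=\langle g^j,x\rangle+b_j$ has integer coefficients of modulus at most $2^B$, where $B\ge\log_2(2N)$ is an integer. The set $J$ is unknown and may be exponentially large. The function is accessed through an oracle, i.e., a fixed rule that assigns to each rational $x\in\mathbb R^N$ a piece with $f^j(x)=f(x)$. Lagrangian duals of integer programs, a standard application of bundle methods, have this form.

The level methods of [LNN95] retain every linearization. Kiwiel [Kiw92] showed that their efficiency estimate, of order $\epsilon^{-2}$ for accuracy $\epsilon$, survives if only $N+1$ linearizations are selected, or even if all are aggregated into two. He also observed that selection may be too expensive for large $N$, whereas very small bundles may converge slowly.

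The same conflict appears in complexity theory. For $\epsilon=2^{-B}$, an estimate of order $\epsilon^{-2}$ is exponential in $B$. The ellipsoid and cutting-plane methods [NYu83, GLS88, Vai96, JLSW20] are polynomial, but store order $N^2$ numbers. We show that polynomial efficiency does not require this storage.

**Theorem 1.1.** *For each $\delta>0$ there exist a constant $C$ and a randomized algorithm that, given $N$, $B$ and the oracle, finds with probability at least $3/4$ a point $x\in S$ with $f(x)\le f^*+2^{-B}$. It uses at most*

$$(N+B)^C\ \text{oracle calls and bit operations}, \tag{1.2a}$$

$$CNB^2(N+B)^\delta\ \text{bits of storage}. \tag{1.2b}$$

All work space is counted in (1.2b), including any random bits that are used more than once. Higher accuracy is obtained by increasing $B$, and higher confidence by repetition. Writing down a solution takes order $NB$ bits, so the exponent of $N$ is optimal up to $\delta$.

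Woodworth and Srebro [WoS19] asked for the trade-off between storage and oracle calls in convex minimization. By [MSSV22, BZJ23a, ChP23, MNS26], strongly subquadratic storage rules out a nearly linear number of calls for Lipschitz convex functions. For instance, $M$ bits force $\tilde\Omega(N^2/\sqrt M)$ calls [MNS26]. These bounds leave open whether polynomially many calls suffice.

In the other direction, the recursive method of [BZJ23b] divides the quadratic storage by $p$ at the cost of $O((N/p)\ln(1/\epsilon))^p$ calls. This is exponential when $p$ is a positive power of $N$. For feasibility problems with a bare separation oracle, almost linear storage forces a number of calls that is a power of $1/\epsilon$ [Bla24]. To our knowledge, Theorem 1.1 gives the first polynomial method for (1.1) whose storage has an exponent of $N$ below two. It does not cover arbitrary Lipschitz convex functions, and its exponent $C$ is far too large for practical use.

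Our method keeps the level sets of $f$ well rounded in a metric $Q=I+\sum dd^T$, where $d$ runs over a bundle of *cuts*. Neither $Q$ nor most of the cuts are stored. A typical cut is the jump in slope across a kink of the gauge of a level set, and can be recovered by calling the oracle on both sides of that kink.

Storing one query point per cut would save nothing. We therefore use the $m^q$ points

$$y_0+y_{1a_1}+\dots+y_{qa_q},\qquad a\in\{1{:}m\}^q, \tag{1.3}$$

which are described by only $qm+1$ vectors. The $y_{li}$ are random, and $y_0$ minimizes a randomly tilted sum of gauges over a subspace. Our main step is to prove that at least $m^{q-1}/q$ of these points then lie on kinks with well-conditioned normals. Finding $y_0$ is a problem of type (1.1) in fewer variables, and the resulting recursion has bounded depth.

Several ingredients are classical: rounding by shallow cuts [GLS88], the use of random points of level sets [BeV04], and metrics built from differences of subgradients [Sho85]. Recursion on the dimension also underlies [BZJ23b]. The cells in §4 form a mixed subdivision in the sense of [HuS95], and the principle that random data select well-conditioned vertices is familiar from [SpT04].

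Three auxiliary procedures are collected in §2, and the algorithm is stated in §3. The points (1.3) are analyzed in §4. Theorem 1.1 is proved in §5 and applied in §6. Open questions appear in §7.

We write $|\cdot|$ for the Euclidean norm, $|x|_Q=\langle x,Qx\rangle^{1/2}$, $e_i$ for the unit vectors and $1{:}k$ for $1,\dots,k$. The polar of $K$ is $K^\circ$, the projection on $S$ is $P_S$, and $[d]$ is $d$ rounded to a nearest integer vector.

## 2 Auxiliary procedures

Fix an integer $s\ge4/\delta$ and let

$$m=\max\{m_0,\lceil(N+B)^{1/s}\rceil\},$$

where $m_0$ is a sufficiently large constant depending on $s$. After increasing $B$ by at most a constant factor, we may assume $B\ge\log_2m$.

The algorithm calls itself to depth less than $s$. Each call decreases $N$, multiplies $B$ by a constant and leaves $m$ unchanged. All constants in $O(\cdot)$ depend only on $s$.

A quantity is *moderate* if it is at most $m^{O(1)}$. A number is *short* if it is dyadic with $O(B)$ binary digits, and a vector or matrix is short if its entries are. A convex body is *round* if it lies between balls about the origin with known radii $r\le R$, where $R$ and $1/r$ are moderate.

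Each of the following procedures takes moderate work and $O(NB)$ bits, apart from the cost of the subroutine it calls.

**Lemma 2.1.** *Let $Q\succeq I$ be a symmetric integer $N\times N$ matrix whose $O(B)$-bit entries are supplied on demand. One can compute $\det Q$, and any entry of a short matrix $W=W(Q)$ satisfying*

$$|\xi|/2\le|W\xi|_Q\le2|\xi|\qquad\forall\xi. \tag{2.1}$$

**Proof.** Every minor of $Q$ has $O(NB)$ bits. Modulo a prime greater than $N$, the traces of the first $N$ powers of a square submatrix can be accumulated by matrix-vector products. Newton's identities then give its determinant. Using $O(NB)$ primes of $O(\ln m)$ bits, one at a time, we recover the minor by Chinese remaindering.

Let $Q_j$ be the leading $j\times j$ block. The vectors $Q_j^{-1}e_j/\langle e_j,Q_j^{-1}e_j\rangle^{1/2}$, padded with zeros, are $Q$-orthonormal. Their entries are cofactors of $Q_j$ divided by $(\det Q_j\det Q_{j-1})^{1/2}$. Rounding these to $O(B)$ bits gives $W$. □

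**Lemma 2.2.** *Let $C$ be a round body of dimension at most $N$, and let $\phi$ be convex. Suppose a subroutine separates $\xi$ from $C$ when $\xi\notin C$, and otherwise returns $\phi(\xi)$ and a subgradient. If $0<\eta<1$ and $1/\eta$ is moderate, one can deterministically find a short $\xi\in C$ with*

$$\phi(\xi)-\min_C\phi\le\eta(\max_C\phi-\min_C\phi).$$

**Proof.** If $\xi^*$ is a minimizer, all points of $\xi^*+\eta(C-\xi^*)$ are acceptable. This set contains a ball of radius $\eta r$, with center $o$ say. At an unacceptable $\xi$, the normalized vector $g$ returned by the subroutine satisfies $\langle g,\xi-o\rangle\ge\eta r$. Hence the step to $\xi-\eta rg$ decreases $|\xi-o|^2$ by at least $(\eta r)^2$. Half of this decrease survives rounding to $O(\ln m)$ bits. Start at $0$, make $\lceil2(R/(\eta r))^2\rceil+1$ steps, and return the best feasible iterate. □

**Lemma 2.3.** *Let $C\subset\mathbb R^k$, $k\le N$, be round, and let a deterministic subroutine evaluate its gauge $\gamma_C$ to any accuracy with moderate reciprocal. For moderate $1/\eta$, one can generate the first $O(B)$ digits of a random vector whose law is within $\eta$, in total variation, of the uniform law on $C$.*

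**Proof.** We use the walk of [ApK91]. On $[-2R,2R]^k$ take the log-concave density proportional to $\exp(-\beta(\gamma_C-1)_+)$, where $\beta=k+k/\eta$. Its mass outside $C$ is at most $\int_0^\infty k(1+t)^{k-1}e^{-\beta t}dt\le\eta$.

Split the cube into equal cubic cells on which the logarithm of the density varies by at most $\eta$. The reciprocal of their side is moderate. Run the lazy Metropolis walk on adjacent cells, with weights accurate to a factor $e^\eta$.

For a log-concave probability density on a convex set of diameter $D$, a surface cutting off mass $\mu\le1/2$ has weighted area at least $\mu/D$ [ApK91, LoS93]. Thus the conductance $\varkappa$ of the walk has moderate reciprocal. From a cell of stationary probability $\pi_0$, the walk mixes to within $\eta$ in $O(\varkappa^{-2}\ln(1/(\eta\pi_0)))$ steps [LoS93]. This is moderate for a cell at the origin. Return a uniform point of the last cell. The total error is $O(\eta)$, and we may rescale $\eta$. □

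## 3 The level algorithm

We first add to $f$ the penalty $2^{B+1}\sum_i(|x_i|-1)_+$, keeping the notation $f$ and $f^j$. The new function has integer pieces of $O(B)$ bits, and

$$f(x)\ge f(P_Sx)+2^B|x-P_Sx|_1. \tag{3.1}$$

Hence it suffices to minimize it over $\mathbb R^N$.

The algorithm maintains a short level $f_{\rm lev}$, a short center $c$ with $f(c)<f_{\rm lev}$, and a bundle $\mathcal D$ of integer vectors. Put

$$X=\{x:f(x)\le f_{\rm lev}\},\qquad K=X-c,\qquad Q=I+\sum_{d\in\mathcal D}dd^T.$$

Lemmas 2.2 and 2.3 will be applied to $K$ in the coordinates $x=W\xi$. Cuts are measured in the norm $\|d\|=\max_{x\in K}|\langle d,x\rangle|$, whose dual unit ball is $\hat K=\operatorname{co}(K\cup-K)$.

Let $\sigma_j=f_{\rm lev}-f^j(c)>0$ and $p^j=g^j/\sigma_j$. The *truncated gauge* of $K$ is

$$\gamma(x)=\max\{1,\max_j\langle p^j,x\rangle\}. \tag{3.2}$$

Its slopes lie in $K^\circ$. At a short $x$, an active slope $p(x)$ can be found with $O(B)$ oracle calls. If $x\in K$, take $p(x)=0$. Otherwise, bisect to find $t$ slightly greater than $1/\gamma(x)$. The piece returned at $c+tx$ has $\langle p^j,x\rangle>1/t$. Distinct values of $\langle p^j,x\rangle$ differ by at least $2^{-O(B)}$, so this piece is active.

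Let $\ell$ be the least positive integer with $N\le2m^\ell$; thus $\ell\le s$. We use the moderate parameters

$$\bar k=3(2B+1+\lceil\log_2N\rceil),\qquad\alpha=100\bar kN(N+1),\qquad T_0=8N^2\alpha,$$

$$P_q=(18q^2m^2\alpha^2N^3)^q,\qquad U_q=3NT_{q-1},\qquad T_q=32N^4P_qU_q\qquad(1\le q<\ell).$$

**Algorithm 3.1**

**Step 0** (*Initialization*). Set $c=0$, $f_{\rm lev}=f(0)+2^BN$, $\mathcal D=\emptyset$ and $k=0$.

**Step 1** (*Level update*). By Lemma 2.2, find $x\in X$ with $f(x)-f^*\le(f_{\rm lev}-f^*)/2$. Replace $f_{\rm lev}$ by $(f_{\rm lev}+f(x))/2$, $c$ by $(c+x)/2$, and $k$ by $k+1$.

**Step 2** (*Stopping test*). If $k=\bar k$, return $P_Sc$.

**Step 3** (*Centering*). By Lemma 2.3 with tolerance $1/(100\bar k)$, replace $c$ by a random point of $X$, rounded to a fixed number $O(B)$ of digits.

**Step 4** (*Cuts stored by address*). For $q=\ell-1,\dots,1$, repeat Procedure 3.2 with order $q$ until it fails $m$ times in succession.

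**Step 5** (*Cuts stored explicitly*). While some point $x=\pm2NWe_i$ lies outside $K$, with $W$ formed from the current $Q$, take the piece $f^j$ returned at $c+x$ and add $[8N^2p^j]$ to $\mathcal D$. These cuts have order $0$. Then go to Step 1.

**Procedure 3.2** (a trial of order $q$). Let $n=m^{q-1}$ and $A=\{1{:}m\}^q$, so that $|A|=nm$.

**Step 1** (*Subspace*). Draw $\Xi\in\{\pm1\}^{N\times n}$ with independent columns. Each column consists of four-wise independent uniform signs and is stored as a seed of $O(\ln m)$ bits [ABI86]. Let $Z=W\Xi$, without storing $Z$.

**Step 2** (*Sampling*). Draw independent, nearly uniform points

$$y_{li}\in K\quad(l=1{:}q,\ i=1{:}m),\qquad\theta\in\Omega=\tfrac{nm}2Z^TK^\circ,$$

with combined total variation error at most $1/m$. Write $w_a=\sum_ly_{la_l}$ for $a\in A$.

**Step 3** (*Subproblem*). By a recursive call, find an approximate minimizer $\tilde z$ of

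$$\varphi(z)-\langle\theta,z\rangle,\qquad\text{where}\quad\varphi(z)=\sum_{a\in A}\gamma(w_a+Zz), \tag{3.3}$$

and set $y_0=Z\tilde z$.

**Step 4** (*Selection*). For each $a\in A$ and $i=1{:}N$ in turn, form

$$d=p(y_0+w_a+\lambda e_i)-p(y_0+w_a-\lambda e_i). \tag{3.4}$$

If $d\ne0$, use Lemma 2.2 to find a power of two $\omega$ with $T_q/4\le\|\omega d\|\le T_q$. Add $[\omega d]$ to $\mathcal D$ if this at least doubles $\det Q$.

**Step 5** (*Test*). If at least $n/q$ cuts were added, the trial succeeds. Keep $c$, $f_{\rm lev}$, $y_0$, the $y_{li}$ and the triple $(a,i,\omega)$ of each added cut. Otherwise the trial fails, and its cuts are removed.

Some details of implementation remain.

The step $\lambda=2^{-O(B)}$ and the precisions used in Steps 2 and 3 of a trial are fixed in Theorem 4.5 and Lemma 5.2. The data kept by a trial reproduce its cuts through (3.4). This uses only the oracle and no earlier metric, so an entry of $Q$ always costs moderate work.

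The gauge of $Z^TK^\circ$ at $\theta$ is $\max\{\langle\theta,z\rangle:Zz\in K\}$. It is evaluated by Lemma 2.2 when $\theta$ is sampled.

The slopes of (3.3) may have a very long common denominator. We remove the denominators by introducing one variable for each $a\in A$. Choose a short power of two $\Gamma$ with $\Gamma^{-1}\le\sigma_j\le\Gamma$ for all $j$, and let

$$\chi(x,t)=\begin{cases}t+\Gamma\max\{0,\max_j(\langle g^j,x\rangle-\sigma_jt)\},&t\ge1,\\ \chi(x,1)+\Gamma^2(1-t),&t<1.\end{cases}$$

If $\pi$ runs over the affine pieces of the first line, then $\chi$ is the maximum of all $\pi(x,t)$ and $\pi(x,1)+\Gamma^2(1-t)$. Thus $\chi$ is convex with short coefficients. One oracle call at $c+x/\max\{t,1\}$ yields an active piece. Moreover, $\chi(x,t)\ge\gamma(x)$, with equality at $t=\gamma(x)$. The recursive call minimizes

$$\sum_{a\in A}\chi(w_a+Zz,t_a)-\langle\theta,z\rangle \tag{3.5}$$

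over a cube of radius $2^{O(B)}$. After scaling by powers of two, this is a problem (1.1) with $O(B)$-bit data and $n+nm\le2m^q<N$ variables. Its oracle takes moderate work and $O(NB)$ bits. If $\ell=1$, there are no trials and no recursion.

Finally, every routine is interrupted if it exceeds the work or storage bound proved for it below. An interrupted trial counts as a failure.

## 4 Many cuts from few vectors

Throughout this section $K$ and $Z$ are fixed. We assume that

$$K-K\subset\alpha K, \tag{4.1}$$

that $K$ lies between balls about $0$ of radii $2^{-O(B)}$ and $6N$, and that $|Zz|\ge2^{-O(B)}|z|$ for all $z$. Then $\hat K\subset\alpha K$, and $\|p\|\le\alpha$ for $p\in K^\circ$. The norms $\|\cdot\|$ and $|\cdot|$ agree up to factors $2^{O(B)}$.

Let $y=(y_{li})$ and $\theta$ be exactly uniform and independent. Write $\gamma_K$ for the ordinary gauge of $K$. We have

$$\gamma(w_a+Zz)\ge\gamma_K(Zz)-q\alpha,\qquad\langle\theta,z\rangle\le\tfrac{nm}2\gamma_K(Zz),\qquad\varphi(0)\le nmq.$$

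Hence (3.3) has a minimizer $z$, and

$$Zz\in4q\alpha K. \tag{4.2}$$

Put $x_a=w_a+Zz$. Let $D_a$ be the linear space parallel to the affine hull of $\partial\gamma(x_a)$, and let $r_a=\dim D_a$. The list of the sets of pieces of $\gamma$ active at the points $x_a$ is called the *pattern*. There are finitely many patterns.

For any family $(d_a)_{a\in A}$ of vectors or operators, write $d_{li}=\sum_{a:\,a_l=i}d_a$.

**Lemma 4.1.** *Almost surely, $\theta\in\operatorname{int}\partial\varphi(z)$, and the map $\Lambda:(d_a)\mapsto Z^T\sum_ad_a$ is a bijection from $\prod_aD_a$ to $\mathbb R^n$.*

**Proof.** Fix a pattern with $\ker\Lambda\ne0$, and take a nonzero $(d_a)\in\ker\Lambda$ of minimal support. Suppose all $d_{li}$ vanish. Then the restriction of $(d_a)$ to any class $\{a:a_l=i\}$ also lies in the kernel. By minimality, the support lies in one class for each $l$, so it is a single address $a$. This gives $d_a=d_{1a_1}=0$, a contradiction.

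Thus some $d_{li}\ne0$. The pattern determines each $\langle d_a,x_a\rangle$, and therefore determines

$$\sum_a\langle d_a,x_a\rangle=\sum_{l,i}\langle d_{li},y_{li}\rangle.$$

It can consequently occur only for $y$ in a hyperplane. This proves injectivity almost surely.

For fixed $y$, the subdifferentials of $\varphi$ are finitely many polytopes. Almost every $\theta$ avoids all their boundaries. Since $\theta\in\partial\varphi(z)=Z^T\sum_a\partial\gamma(x_a)$, the remaining assertions follow. □

We discard the exceptional null set. Then $z$ is unique, $\sum_ar_a=n$, and there are unique $G_a\in\partial\gamma(x_a)$ with $\theta=Z^T\sum_aG_a$.

Let $R_a:\mathbb R^n\to D_a$ be the components of $\Lambda^{-1}$, and put $\Pi_a=R_aZ^T$. The map $\Pi_a$ is the identity on $D_a$ and vanishes on $D_b$ for $b\ne a$. Hence

$$\Pi_a=\Pi_{1a_1}\Pi_{2a_2}\cdots\Pi_{qa_q},\qquad Z^T\sum_a\Pi_a=Z^T. \tag{4.3}$$

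Within one pattern, $G_a$ is an affine function of $\theta$ alone, with derivative $R_a$. Also, $\sum_a\langle\Pi_ah,x_a\rangle$ is constant for each $h\in\mathbb R^N$, so

$$\langle h,Zz\rangle=\text{const}-\sum_{l,i}\langle\Pi_{li}h,y_{li}\rangle. \tag{4.4}$$

The next two lemmas rest on one observation. If a piecewise affine map is injective where its Jacobian is nonzero, then the integral of the absolute Jacobian is at most the volume of its image.

We also need an arithmetic fact. Any $q+2$ slopes of $\gamma$ have a common denominator $2^{O(B)}$ and lengths at most $2^{O(B)}$. By Gram determinants,

$$\text{a nontrivial simplex spanned by at most }q+2\text{ slopes has heights and relative inradius}\ge2^{-O(B)}. \tag{4.5}$$

**Lemma 4.2.** *With probability at least $1-11/m$, for every $a$ we have $r_a\le q$, and $\partial\gamma(x_a)$ contains the ball in $G_a+D_a$ of radius $2^{-O(B)}$ about $G_a$.*

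**Proof.** (i) Fix $y$ and $a$, and let $M(\theta)=\theta+(m-1)Z^TG_a$. Since $Z^TR_a$ is a projection of rank $r_a$, the Jacobian of $M$ is $m^{r_a}$.

The point $M(\theta)$ is interior to the subdifferential at $z$ of $\varphi+(m-1)\gamma(w_a+Z\,\cdot)$. It therefore determines $z$, then the pattern, and then $\theta$. Thus $M$ is injective. Since $G_a\in K^\circ$, its image lies in $(1+2/n)\Omega$, whence

$$\mathbb E\,m^{r_a}\le(1+2/n)^n<8.$$

The probability that some $r_a$ exceeds $q$ is at most $8|A|/m^{q+1}=8/m$.

(ii) For each possible subdifferential of $\gamma$, fix the center of a largest ball inscribed in it within its affine hull. Let $o_a$ be this center for $\partial\gamma(x_a)$, and put $\nu=1/(nm)$. The map

$$\theta\mapsto(1-\nu)\theta+\nu Z^T\sum_ao_a$$

preserves the pattern, is injective, and has Jacobian $(1-\nu)^n$. Because $Z^T\sum_ao_a\in2\Omega$, it maps $(1-2\nu)\Omega$ into $\Omega$. The image occupies a fraction $(1-\nu)^n(1-2\nu)^n\ge1-3/m$ of $\Omega$. On this image, $G_a\in(1-\nu)\partial\gamma(x_a)+\nu o_a$ for all $a$. Combine this with (i) and (4.5). □

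**Lemma 4.3.** *With probability at least $1-1/m$, all $\Pi_{li}$ have operator norm at most $P_q^{1/q}$ with respect to $\|\cdot\|$. In that case $\|\Pi_a\|\le P_q$ for all $a$.*

**Proof.** (i) Fix $l$, $i$, a vector $v\in\hat K$, and $h$ with $\|h\|=1$. Put $\kappa=\langle\Pi_{li}h,v\rangle$ and $\tau=1/(6q\alpha^2N)$. Define $(y,\theta)\mapsto(y',\theta')$ by

$$y'_{li}=y_{li}-\tau\langle h,Zz\rangle v,\qquad\theta'=\theta+\tau\langle G_{li},v\rangle Z^Th,$$

leaving the other components of $y$ unchanged. Within a pattern, this is a product of affine maps in $y$ and in $\theta$. Each has a derivative that is a rank-one modification of the identity. By (4.4) and the formula for the derivative of $G_a$, both determinants equal $1+\tau\kappa$. The Jacobian is therefore $(1+\tau\kappa)^2$.

(ii) Form $w'_a$ from $y'$, and consider the convex function

$$\psi(\zeta)=\sum_a\gamma\bigl(w'_a+Z\zeta+\mathbf 1_{\{a_l=i\}}\tau\langle h,Z\zeta\rangle v\bigr).$$

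It depends on $(y,\theta)$ only through $y'$. At $\zeta=z$ the arguments of $\gamma$ are the original points $x_a$. Hence $\partial\psi(z)$ is the image of $\partial\varphi(z)$ under the affine map $\theta\mapsto\theta'$.

If $1+\tau\kappa\ne0$, then $\theta'\in\operatorname{int}\partial\psi(z)$. So $z$ is the unique minimizer of $\psi-\langle\theta',\cdot\rangle$. From $(y',\theta')$ we thus recover $z$, then $y$, the pattern and $\theta$. The map is injective where its Jacobian is nonzero.

(iii) By (4.2), $|\langle h,Zz\rangle|\le4q\alpha$. Also $\pm v\in\alpha K$, $\pm h\in K^\circ$ and $|\langle G_{li},v\rangle|\le n\alpha$. Therefore $y'_{li}\in(1+4q\alpha^2\tau)K$ and $\theta'\in(1+2\alpha\tau)\Omega$. Comparing volumes gives

$$\mathbb E(1+\tau\kappa)^2\le(1+4q\alpha^2\tau)^N(1+2\alpha\tau)^n\le e,$$

so $\mathbb E|\kappa|\le3/\tau$.

(iv) Auerbach's lemma provides biorthogonal bases $(h_j)$ and $(v_j)$ with $\|h_j\|=1$ and $v_j\in\hat K$. They satisfy $\|\Pi_{li}\|\le\sum_{j,j'}|\langle\Pi_{li}h_j,v_{j'}\rangle|$. Thus $\mathbb E\sum_{l,i}\|\Pi_{li}\|\le18q^2m\alpha^2N^3$. Apply Markov's inequality and (4.3). □

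To read $D_a$ with short queries, we must know that no other kinks pass very close to $x_a$.

**Lemma 4.4.** *There exist $\rho=2^{-O(B)}$ and an event of probability at least $1-1/m$ with the following property. If this event and those of Lemmas 4.2 and 4.3 occur, then for each $a$, every piece of $\gamma$ whose value at $x_a$ is at least $\gamma(x_a)-\rho^2$ has its slope in $G_a+D_a$.*

**Proof.** (i) For fixed $\theta$, the minimum $V(y)$ of (3.3) is a finite convex function of $y$, with Lipschitz constant $2^{O(B)}$. For a coordinate vector $u$ in $y$-space and any $\rho>0$, let

$$\Delta_u(y)=V(y+\rho u)+V(y-\rho u)-2V(y)\ge0.$$

The integral of $\Delta_u$ along a line parallel to $u$ is $\rho^2$ times the total change of slope, hence at most $2^{O(B)}\rho^2$. A convex body of inradius $r$ has surface area at most $N/r$ times its volume. Each coordinate projection of $K$ therefore has area at most $2^{O(B)}\operatorname{vol}K$, and $\mathbb E\Delta_u\le2^{O(B)}\rho^2$. With probability at least $1-1/m$,

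$$\Delta_u(y)\le C_1\rho^2\quad\text{for all coordinate vectors }u, \tag{4.6}$$

where $C_1=2^{O(B)}$ does not depend on $\rho$.

(ii) Let $p$ be the slope of a piece as in the statement, and put $d=p-G_a$. For $b\in A$, define

$$d_b=\mathbf 1_{\{b=a\}}d-\Pi_bd,\qquad G'_b=G_b+td_b.$$

By Lemmas 4.2 and 4.3, we may choose $t=2^{-O(B)}$, independently of $\rho$, so that $G'_b\in\partial\gamma(x_b)$ for $b\ne a$, and

$$G'_a=tp+(1-t)\Bigl(G_a-\frac t{1-t}\Pi_ad\Bigr)\in tp+(1-t)\partial\gamma(x_a).$$

Thus $G'_a$ is a $t\rho^2$-subgradient at $x_a$. By (4.3), $Z^T\sum_bG'_b=\theta$. Adding the subgradient inequalities shows that $(G'_{li})$ is a $t\rho^2$-subgradient of $V$ at $y$. Likewise, $(G_{li})$ is an exact subgradient.

Use the first at $y\pm\rho u$ and the second at $y\mp\rho u$. By (4.6),

$$|d_{li}|_\infty\le(C_1/t+1)\rho\qquad\text{for all }l,i.$$

(iii) We have $d_{la_l}=d-\Pi_{la_l}d$. Telescoping (4.3) gives

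$$d-\Pi_ad=\sum_{l=1}^q\Pi_{1a_1}\cdots\Pi_{l-1,a_{l-1}}\,d_{la_l}.$$

So $p$ is within $2^{O(B)}\rho$ of $G_a+D_a$. Since $r_a\le q$, (4.5) shows that this distance is either zero or at least $2^{-O(B)}$. A sufficiently small $\rho=2^{-O(B)}$ excludes the second case. □

**Theorem 4.5.** *There are powers of two $\lambda,\lambda'=2^{-O(B)}$ such that the following hold with probability at least $1-13/m$.*

(a) *For every $\zeta$, the value of (3.3) at $\zeta$ exceeds its minimum by at least $2^{-O(B)}|\zeta-z|$.*

(b) *Suppose $|\tilde x_a-x_a|\le\lambda'$ for all $a$. Among the vectors $p(\tilde x_a+\lambda e_i)-p(\tilde x_a-\lambda e_i)$ there are nonzero $d_1,\dots,d_r$, with $n/q\le r\le n$, for which some $v_1,\dots,v_r\in P_q\hat K\cap\operatorname{range}Z$ satisfy*

$$\langle d_j,v_j\rangle=\|d_j\|,\qquad\langle d_j,v_{j'}\rangle=0\quad(j\ne j'). \tag{4.7}$$

**Proof.** Work on the events of Lemmas 4.2–4.4. The maps $R_a=\Pi_aZ(Z^TZ)^{-1}$ have Euclidean norm at most $2^{O(B)}$. By Lemma 4.2, $\partial\varphi(z)$ contains a ball of radius $2^{-O(B)}$ about $\theta$. This proves (a).

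Let $L=2^{O(B)}$ bound the lengths of the slopes of $\gamma$, and take $\lambda'\le\lambda\le\rho^2/(4L)$. A piece active at $\tilde x_a\pm\lambda e_i$ is within $\rho^2$ of being active at $x_a$. By Lemma 4.4, all differences formed at address $a$ lie in $D_a$.

If $r_a\ge1$, there are slopes $p',p''\in\partial\gamma(x_a)$ and a coordinate $i$ with $p'_i-p''_i\ge2^{-O(B)}$. By monotonicity of $\partial\gamma$, the $i$th coordinate of the difference formed with $e_i$ is at least $p'_i-p''_i-4L\lambda'/\lambda$. This is positive for a suitable $\lambda'$, so we obtain a nonzero $d_a\in D_a$. Since $\sum_ar_a=n$ and $r_a\le q$, there are between $n/q$ and $n$ such addresses.

For each of them, choose $v\in\hat K$ with $\langle d_a,v\rangle=\|d_a\|$, and let $v_a=\Pi_a^Tv=ZR_a^Tv$. Then $v_a\in P_q\hat K$ by Lemma 4.3. The identity $\langle d_b,v_a\rangle=\langle\Pi_ad_b,v\rangle$ gives (4.7). □

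## 5 Convergence and storage

We prove by induction on $\ell$ that Algorithm 3.1 succeeds with probability at least $3/4$, with moderate work and $O(NB^2m^3\ln m)$ bits of storage. The subproblems (3.5) have smaller $\ell$, so we may assume this for them.

Call an execution of Step 3 *good* if it ends with (4.1). During Steps 4 and 5, $K$ is fixed. For the analysis only, John's theorem provides a matrix $H\succ0$ with

$$\{x:|x|_H\le1\}\subset\hat K\subset\{x:|x|_H\le\sqrt N\}.$$

In particular, $|d|_{H^{-1}}\le\|d\|$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of $H^{-1}Q$. Small eigenvalues correspond to directions in which $K$ is thin in the metric $Q$. Define

$$\Phi_q=\sum_i\ln(1+8T_q^2/\mu_i)=\ln\det(Q+8T_q^2H)-\ln\det Q\ge0. \tag{5.1}$$

**Lemma 5.1.** *As long as all centerings are good, the following hold.*

(a) *$K$ contains the $Q$-ball of radius $1/\alpha$ about $0$. At the start of Step 1 it contains the unit $Q$-ball.*

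(b) *When added, a cut $d$ of order $q$ satisfies $\|d\|\le2T_q$ and at least doubles $\det Q$.*

(c) *An iteration retains at most $4\Phi_q$ cuts of order $q$, where $\Phi_q$ is evaluated before the first of them. Each term in the sum (5.1) is $O(\ln m)$.*

(d) *$W^{-1}K$ is round, and the entries of $Q$ have $O(B)$ bits.*

(e) *The next centering is good with probability at least $1-3/(100\bar k)$.*

**Proof.** We argue by induction along the run. By (3.1), the initial $X$ lies between the balls of radii $1$ and $3N$. Step 1 replaces $X$ by a subset containing $(X+x)/2$. Thus $X$ always has diameter at most $6N$ and contains a Euclidean ball of radius $2^{-k}$.

After Step 1, $K$ contains the $Q$-ball of radius $1/2$. A good centering leaves one of radius $1/\alpha$, and adding cuts only shrinks $Q$-balls. Step 5 ends with all $\pm2NWe_i\in K$, which gives the unit $Q$-ball by (2.1). This proves (a).

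Rounding a cut changes it by at most $\sqrt N/2$ in $|\cdot|$, hence by at most $3N^{3/2}\le T_0$ in $\|\cdot\|$. This gives (b) for $q\ge1$. In Step 5, we have $\|p^j\|\le\alpha$, $\langle p^j,x\rangle>1$ and $|x|_Q\le4N$. The cut $d=[8N^2p^j]$ therefore satisfies $\|d\|\le2T_0$ and $|d|_{Q^{-1}}\ge2N-\sqrt N/2\ge1$. Since $\det(Q+dd^T)=(1+|d|^2_{Q^{-1}})\det Q$, (b) follows.

By (b), a cut of order $q$ multiplies $\det(Q+8T_q^2H)$ by at most $3/2$. It thus decreases $\Phi_q$ by at least $\ln(4/3)>1/4$. By (a), $\mu_i\ge1/(N\alpha^2)$. This proves (c).

The total number of cuts is therefore moderate. The level sets are nested, so every cut satisfies $|\langle d,x-x'\rangle|\le4T_{\ell-1}$ for $x,x'\in X$. Hence $X$ has moderate $Q$-diameter, and $|d|\le2^{k+1}T_{\ell-1}$. With (a), this proves (d).

Finally, let $o$ be the centroid of $X$, so that $X-X\subset(N+1)(X-o)$. Put $\eta=1/(100\bar kN)$. A uniform point lies in $o+(1-2\eta)(X-o)$ with probability at least $1-2N\eta$. The set $\eta(X-o)$ contains the ball of radius $2^{-\bar k}/\alpha$ about $0$, and hence the rounding error. Then $c\in o+(1-\eta)(X-o)$, so

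$$X-c\supset\eta(X-o)\supset(X-X)/\alpha.$$

Adding the sampling error gives (e). □

**Lemma 5.2.** *Suppose all centerings so far are good, and at least $m^q$ of the $\mu_i$ are at most $U_q^2$. Then a trial of order $q$ succeeds with probability at least $1/2$.*

**Proof.** (i) By (2.1), $W^THW$ has at least $nm$ eigenvalues that are no less than $1/(4U_q^2)$. So there is an orthogonal projector $E$ of rank $nm$ with $|E\xi|\le2U_q|W\xi|_H$ for all $\xi$.

Fix all columns of $\Xi$ except one, say $\xi$. The squared distance from $E\xi$ to the span of the other projected columns is $\langle\xi,E'\xi\rangle$, where $E'$ is an orthogonal projector of rank $r'\ge nm/2$. By four-wise independence, this quantity has mean $r'$ and variance at most $2r'$. It is below $1$ with probability at most $8/r'$. Taking a union over the columns, with probability at least $1-16/m$,

$$|E\Xi z|\ge|z|_\infty\qquad\forall z. \tag{5.2}$$

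Assume (5.2). If $x=Zz\in\hat K$, then $|x|_H\le\sqrt N$, so $|z|_\infty\le2U_q\sqrt N$. Consequently,

$$|x|_Q\le2|\Xi z|\le4N^2U_q\qquad\forall x\in\hat K\cap\operatorname{range}Z. \tag{5.3}$$

By (5.2) and Lemma 5.1, the set $\{z:Zz\in K\}$ and its polar $Z^TK^\circ$ are round. The assumptions of §4 also hold.

(ii) Except with probability $1/m$, the samples can be coupled with exactly uniform ones, from which they differ only by rounding. Suppose the event of Theorem 4.5 occurs for the exact samples.

By (4.2), the cube in (3.5) can be chosen to contain the exact minimizer $z$, together with $t_a=\gamma(w_a+Zz)$ for the rounded $w_a$. On this cube, rounding the samples to $b$ binary places changes (3.3) by at most $2^{O(B)-b}$. Suppose the recursive call minimizes (3.5) to accuracy $2^{-b}$, as it does with probability at least $3/4$. Theorem 4.5(a) then gives $|\tilde z-z|\le2^{O(B)-b}$. For a suitable $b=O(B)$, every computed point $y_0+w_a$ is within $\lambda'$ of $x_a$.

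All these events occur together with probability at least $3/4-30/m\ge1/2$.

(iii) Let $d_j$ and $v_j$ be given by Theorem 4.5(b). Suppose fewer than $n/q$ cuts are added. Then some $v=\sum_j\beta_jv_j$ with $\max_j|\beta_j|=1$ is orthogonal to all of them. The value $|v|_Q$ stays constant during the trial. By (5.3), it is at most $4N^3P_qU_q=T_q/(8N)$.

Choose $j$ with $|\beta_j|=1$. By (4.7) and $Q\succeq I$, the corresponding candidate satisfies

$$|\langle[\omega d_j],v\rangle|\ge T_q/4-\tfrac12\sqrt N\,|v|_Q>|v|_Q.$$

Its $Q^{-1}$-norm therefore exceeded $1$ when it was examined, so it was added. It is not orthogonal to $v$, a contradiction. □

**Lemma 5.3.** *With probability at least $3/4$, all centerings are good, and each iteration has $O(m^2\ln m)$ successful trials and $O(m\ln m)$ explicit cuts.*

**Proof.** By Lemma 5.1(e), all centerings are good except with probability $3/100$. While they are good, Lemma 5.1(c) shows that the number of successful trials is moderate. By Lemma 5.2, except with probability $2^{-m}m^{O(1)}$, every order $q$ in Step 4 ends with fewer than $m^q$ eigenvalues $\mu_i\le U_q^2$. For large $m_0$, the two exceptional probabilities sum to less than $1/4$.

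Outside these events, we claim that $\Phi_q=O(m^{q+1}\ln m)$ when order $q$ begins. For $q=\ell-1$, this follows from $N\le2m^\ell$ and Lemma 5.1(c). For $0\le q<\ell-1$, fewer than $m^{q+1}$ eigenvalues are at most $U_{q+1}^2$. The others contribute at most $8NT_q^2/U_{q+1}^2\le1$ to $\Phi_q$.

Hence an iteration retains $O(m^{q+1}\ln m)$ cuts of order $q$. For $q\ge1$, each successful trial accounts for at least $m^{q-1}/q$ of them. □

**Proof of Theorem 1.1.** Work on the event of Lemma 5.3. Initially $f_{\rm lev}-f^*\le2^{B+1}N$, and Step 1 multiplies this gap by at most $3/4$. After $\bar k$ updates it is at most $2^{-B}$. By (3.1), the returned point has the required accuracy.

A successful trial leaves $O(m)$ short vectors. An iteration therefore leaves $O(m^3\ln m)$ short vectors, together with $O(N\ln m)$ triples of $O(B)$ bits. Over $\bar k=O(B)$ iterations, this amounts to $O(NB^2m^3\ln m)$ bits. At any time, only one subproblem is open at each depth of the recursion, and the procedures of §2 are nested to bounded depth. The total storage is thus

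$$O(NB^2m^3\ln m)=O(NB^2(N+B)^{4/s}).$$

The number of trials is moderate. Each makes one recursive call, whose work is moderate by induction and whose oracle takes moderate work to simulate. The total work is therefore $m^{O(1)}$. This completes the induction and proves (1.2). □

## 6 Constrained and submodular minimization

Let $F$ be a second function satisfying the assumptions of §1, with $F(x)\le0$ for some $x\in S$. Consider

$$f^*=\min\{f(x):x\in S,\ F(x)\le0\}. \tag{6.1}$$

This includes linear programs with exponentially many integer constraints, provided a constraint with the largest residual can be found at each point.

**Corollary 6.1.** *Within the bounds (1.2), with a larger $C$, one can find with probability at least $3/4$ a point $x\in S$ with $f(x)\le f^*+2^{-B}$ and $F(x)\le2^{-B}$.*

**Proof.** We use the improvement function $\max\{f-t,F\}$, as in [Kiw92, §5]. Let $\epsilon=2^{-B-1}$, and let $t$ be a multiple of $\epsilon$ with $|t|\le2^B(N+2)$. After division by $\epsilon$, this function has integer pieces of $O(B)$ bits. Minimize it to accuracy $\epsilon$, keeping the best of $O(B)$ independent runs. Accept $t$ if the value found is at most $\epsilon$.

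With probability at least $3/4$, all $O(B)$ minimizations in a bisection on $t$ succeed. Every rejected $t$ is then below $f^*$. The bisection ends with an accepted $t<f^*+\epsilon$, whose point satisfies $f(x)\le f^*+2\epsilon$ and $F(x)\le\epsilon$. □

**Corollary 6.2.** *An integer-valued submodular function on the subsets of $\{1{:}N\}$, bounded in modulus by $2^B$ and given by a value oracle, can be minimized exactly with probability at least $3/4$ within the bounds (1.2), with a larger $C$.*

**Proof.** Normalize the function to vanish on the empty set. Its Lovász extension is a maximum of linear functions with integer coefficients of $O(B)$ bits. The greedy algorithm finds an active piece with $N$ evaluations and $O(NB)$ bits.

On $[0,1]^N$ the extension has the same minimum as the set function, and its value at $x$ is an average of the values of the sets $\{i:x_i>t\}$, $0<t<1$ [Lov83]. Rescale the cube and apply Theorem 1.1 with accuracy $1/2$. The best such set at the resulting point is optimal by integrality. □

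## 7 Conclusions

For piecewise linear convex functions with integer data, polynomial efficiency is compatible with storage almost linear in the number of variables. The method still uses a full-dimensional metric, but recovers it from the oracle by means of far fewer than $N$ stored vectors when $B$ is small relative to $N$.

The corresponding question for arbitrary Lipschitz convex functions remains open. Our proof needs the gauge to be polyhedral, and it uses the arithmetic bound (4.5) to read kinks with short queries. We also do not know whether randomization can be avoided, or whether the factor $(N+B)^\delta$ can be made polylogarithmic while keeping polynomial work.

## References

[ABI86] N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.

[ApK91] D. Applegate and R. Kannan, Sampling and integration of near log-concave functions, Proc. STOC, 1991, 156–163.

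[BeV04] D. Bertsimas and S. Vempala, Solving convex programs by random walks, J. ACM 51 (2004) 540–556.

[Bla24] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, Proc. FOCS, 2024.

[BZJ23a] M. Blanchard, J. Zhang and P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal, Proc. COLT, 2023.

[BZJ23b] M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization, Proc. NeurIPS, 2023.

[ChP23] X. Chen and B. Peng, Memory-query tradeoffs for randomized convex optimization, Proc. FOCS, 2023.

[GLS88] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer-Verlag, Berlin, 1988.

[HuS95] B. Huber and B. Sturmfels, A polyhedral method for solving sparse polynomial systems, Math. Comp. 64 (1995) 1541–1555.

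[JLSW20] H. Jiang, Y.T. Lee, Z. Song and S.C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, Proc. STOC, 2020.

[Kiw92] K.C. Kiwiel, Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities, Research Report No. 1742, INRIA, Rocquencourt, 1992.

[LNN95] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, Math. Programming 69 (1995) 111–147.

[LoS93] L. Lovász and M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993) 359–412.

[Lov83] L. Lovász, Submodular functions and convexity, in: Mathematical Programming: The State of the Art, Springer-Verlag, Berlin, 1983, 235–257.

[MNS26] M. Menart, A. Nikolov and O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827, 2026.

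[MSSV22] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, Proc. COLT, 2022.

[NYu83] A.S. Nemirovskii and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[Sho85] N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer-Verlag, Berlin, 1985.

[SpT04] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[Vai96] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Programming 73 (1996) 291–341.

[WoS19] B. Woodworth and N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, Proc. COLT, 2019.
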